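\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand\theequation{\arabic{section}.\arabic{equation}}
\begin{document}

\title{Sharp Bounds for Data Storage with Repeated Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Storage with Repeated Feature Selection}
\institute{}
\maketitle

\begin{abstract}
In this paper we study a compressed table from which features are removed in successive rounds, in an order unknown to the encoder. Re-encoding is not allowed: stored bits may only be erased, at positions that do not depend on the data. The rows are independent with known, possibly nonstationary, distributions on a finite alphabet, and their number tends to infinity with the number of features fixed. First, we find the worst-case cost exactly. For a nondecreasing function \(a,\) every source can be stored so that at most \(a(x)\) times its entropy remains whenever the surviving features carry a fraction \(x\) of that entropy, if and only if \(\int_0^1 dx/a(x)\le 1.\) The optimal worst-case overhead relative to re-encoding is \(1+\ln(1/\theta)\) when at least a fraction \(\theta\) of the entropy survives, and is \(k+1\) for \(k\) rounds. Next, we show that the worst-case overhead for \(m\) features is of order \(\log m.\) We also exhibit sources for which almost the whole entropy must be retained, if the initial storage is at most quadratic in the entropy and the retained bits may not depend on the order of removal.

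\vspace{0.1in}\noindent\textbf{Key words:} Data Storage, Repeated Feature Selection, Selective Retrieval, Entropy Inequalities, Data Undersampling.

\vspace{0.1in}\noindent\textbf{AMS 2000 Subject Classification:} Primary: 94A15, 94A24, 94A29.
\end{abstract}

\setcounter{equation}{0}
\section{Introduction}\label{intro}
Feature selection is usually carried out in stages. In backward elimination, for instance, a model is fitted, some features are dropped and the process is repeated (Chapter 19 of~\cite{kuhn}). Ganesan~\cite{ganesan} studied how compactly data can be stored after a feature selection, and proved a Slepian-Wolf type theorem for nonstationary rows. In that result the selection is known to the encoder and the discarded features are available to the decoder as side information.

We ask what happens when the data is compressed \emph{first} and features are then discarded for good, in any order, by erasing stored bits. This models an archive that cannot be rewritten, or a chain of caches each of which copies part of the previous one. The two obvious methods can both be off by a factor linear in the number of features. Compressing each feature separately wastes the correlations, while compressing them jointly may leave nothing that can be erased.

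The closest earlier work is on fusion coding, where Nayak, Ramaswamy and Rose~\cite{nayak,rama} extend the Gray-Wyner network~\cite{gray} and study the tradeoff between the number of bits stored and the number read for a requested subset of correlated sources. Dupraz, Maugey, Roumy and Kieffer~\cite{dupraz} consider successive requests served without re-encoding, with earlier requests as side information. Tradeoffs between redundancy and access also appear in succinct data structures~\cite{gal} and in coded computation~\cite{ramkumar}. In all these models the entire stored word is available to every request. In ours, the bits kept in one round must serve every selection that may follow.

Our first result solves this problem in the worst case over sources: a single integral inequality characterizes the storage guarantees that can be met under arbitrarily many rounds of selection. Our second result determines the order of the optimal overhead in terms of the number of features, and shows that the erasures must in general depend on the order of selection. All results are asymptotic in the number of rows, and our construction needs a very large number of them.

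The building block of the construction is the grid and XOR method of coded caching~\cite{man,yan}, which is also related to piggybacking~\cite{rashmi}. We nest it so that interference can still be cancelled after any further erasures. The lower bounds use entropy averaging in the manner of Han~\cite{han} and Shearer~\cite{chung}, inside an induction that weighs each stored bit by its expected future cost. Our criterion has the same form as the one for priority encoding transmission~\cite{albanese}. The roles are reversed there: the priority order is fixed in advance and the surviving packets are arbitrary.

The rest of the paper is arranged as follows. Section~\ref{sec_prof} contains the model, the exact characterization and an application to undersampling. Section~\ref{sec_num} treats the number of features and the order of selection, and Section~\ref{sec_conc} lists some open questions.

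\setcounter{equation}{0}
\section{Storage Profiles under Repeated Feature Selection}\label{sec_prof}
A \emph{source} with \(m\) features is a sequence of independent rows \(Z_i=(Z_i(1),\ldots,Z_i(m)),\) \(i\ge1,\) taking values in a fixed finite set. The rows need not be identically distributed. For \(S\subset\{1,\ldots,m\},\) let \(Z_S\) be the table \((Z_i(j):1\le i\le n,\ j\in S).\) We assume that the entropy rates
\begin{equation}\label{rates}
H_S:=\lim_{n\to\infty}\frac{H(Z_S)}{n}
\end{equation}
exist and that \(H_*:=H_{\{1,\ldots,m\}}>0.\) Entropies and \(\log\) are to the base \(2,\) \(\ln\) is the natural logarithm and \(\#A\) is the size of \(A.\)

A \emph{selection sequence} with \(k\ge0\) rounds is a tuple \(\sigma=(S_0,\ldots,S_k)\) with \(\{1,\ldots,m\}=S_0\supsetneq S_1\supsetneq\cdots\supsetneq S_k\neq\emptyset.\) We set \(Z_\sigma:=Z_{S_k}\) and \(H_\sigma:=H_{S_k}.\) The selection sequences form a finite tree with root \((S_0),\) in which the children of \(\sigma\) are its extensions by one round.

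\begin{definition}\label{def_one}
An \emph{erasure scheme} consists, for every \(n,\) of an encoder that maps \((Z_1,\ldots,Z_n)\) to a binary word \(W\) of fixed length, together with a deterministic set of positions \(R(\sigma)\) and a decoder for each selection sequence \(\sigma,\) such that:\\
\((i)\) The set \(R((S_0))\) contains all positions, and \(R(\sigma')\subset R(\sigma)\) if \(\sigma'\) extends \(\sigma.\)\\
\((ii)\) With probability tending to one as \(n\to\infty,\) the decoder for \(\sigma\) recovers \(Z_\sigma\) from \(W_{R(\sigma)}:=(W_c)_{c\in R(\sigma)}.\)\\
The \emph{retained rate} at \(\sigma\) is \(\rho(\sigma):=\limsup_n\#R(\sigma)/n.\)
\end{definition}
If re-encoding were allowed, the rate after the selections \(\sigma\) would be \(H_\sigma.\) We therefore think of \(\rho(\sigma)/H_\sigma\) as the \emph{overhead}. A \emph{profile} is a nondecreasing function \(a:[0,1]\to[0,\infty)\) that is positive on \((0,1].\)

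\begin{theorem}\label{thm_one}
We have:\\
\((a)\) Let \(a\) be a profile. Every source has an erasure scheme satisfying \(\rho(\sigma)\le H_*\,a(H_\sigma/H_*)\) for all \(\sigma,\) if and only if
\begin{equation}\label{int_cond}
\int_0^1\frac{dx}{a(x)}\le1.
\end{equation}
\((b)\) Let \(0<\theta<1\) and \(\alpha>0.\) Every source has an erasure scheme satisfying \(\rho(\sigma)\le\alpha H_\sigma\) whenever \(H_\sigma\ge\theta H_*,\) if and only if \(\alpha\ge1+\ln(1/\theta).\)\\
\((c)\) Let \(\alpha_0,\ldots,\alpha_k>0.\) Every source has an erasure scheme satisfying \(\rho(\sigma)\le\alpha_iH_\sigma\) for all \(i\le k\) and all \(\sigma\) with \(i\) rounds, if and only if \(\sum_{i=0}^k1/\alpha_i\le1.\)\\
In each part, necessity holds already for independent and identically distributed (i.i.d.) rows with binary features.
\end{theorem}
None of these conditions involves the number of features. For example, \(a(x)=2\sqrt{x}\) satisfies~(\ref{int_cond}), so doubling the initial storage lets the retained size fall like the square root of the surviving entropy, whatever the order of removal. No linear profile satisfies~(\ref{int_cond}), so no constant overhead works for all sources and arbitrarily many rounds. By part \((c),\) the best common overhead for \(k\) rounds is \(k+1.\)

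Informally, when entropy \(dx\) is discarded from a store of size \(a(x),\) its traces occupy a fraction \(dx/a(x)\) of everything that is kept later. These fractions must add up to at most one.

The hard sources are the following. The \emph{parity source} of order \(N\) has a feature \(Z_i(v)=\langle v,X_i\rangle\) for each nonzero \(v\in\mathbb{F}_2^N,\) where the \(X_i\) are i.i.d.\ uniform in \(\mathbb{F}_2^N.\) We identify a subspace \(V\) with the set of its nonzero vectors, so that \(H_V=\dim V.\) Theorem~\ref{thm_one} is a consequence of the next lemma.

\begin{lemma}\label{lem_bud}
\((a)\) Fix a source and numbers \(A_\sigma>0\) that do not increase when \(\sigma\) is extended. Suppose that for every \((S_0,\ldots,S_k),\) with \(H_{S_{k+1}}:=0,\)
\begin{equation}\label{bud_cond}
\sum_{i=0}^k\frac{H_{S_i}-H_{S_{i+1}}}{A_{(S_0,\ldots,S_i)}}\le1.
\end{equation}
Then there is an erasure scheme with \(\rho(\sigma)\le A_\sigma\) for all \(\sigma.\)\\
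\((b)\) Let \(1=\xi_0>\cdots>\xi_k>\xi_{k+1}=0\) be rational and let \(a_0,\ldots,a_k>0\) satisfy
\begin{equation}\label{bud_fail}
\sum_{i=0}^k\frac{\xi_i-\xi_{i+1}}{a_i}>1.
\end{equation}
Let \(N\) be sufficiently large, with every \(N\xi_i\) an integer. Then no erasure scheme for the parity source of order \(N\) has \(\rho((V_0,\ldots,V_i))\le Na_i\) for all \(i\le k\) and all chains of subspaces with \(\dim V_j=N\xi_j.\)
\end{lemma}
We use repeatedly the following consequence of a diagonal argument: if rates at most \(A_\sigma+\epsilon\) can be attained for every \(\epsilon>0,\) then so can rates at most \(A_\sigma.\)

\medskip
\emph{Proof of Theorem~\ref{thm_one}}: \((a)\) Suppose~(\ref{int_cond}) holds and put \(A_\sigma=H_*a(H_\sigma/H_*)+\epsilon.\) Since \(a\) is nondecreasing, the sum in~(\ref{bud_cond}) is at most the integral and Lemma~\ref{lem_bud}\((a)\) applies. If the integral exceeds one, take \(\xi_i=1-i/(k+1)\) and \(a_i=a(\xi_i).\) The sum in~(\ref{bud_fail}) is then at least \(\int_{1/(k+1)}^1dx/a(x),\) which exceeds one for large \(k.\)

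\((b)\) For sufficiency apply part \((a)\) to \(a(x)=\alpha\max(x,\theta),\) for which the integral equals \((1+\ln(1/\theta))/\alpha.\) For necessity take \(a_i=\alpha\xi_i\) and \(\xi_k\ge\theta.\) The sum in~(\ref{bud_fail}) tends to the same value as \(\xi_k\to\theta\) and \(\max_{i<k}(\xi_i-\xi_{i+1})\to0.\)

\((c)\) For sufficiency put \(A_{(S_0,\ldots,S_i)}=\epsilon+\min_{j\le\min(i,k)}\alpha_jH_{S_j}\) and group the terms of~(\ref{bud_cond}) by a minimizing index \(j.\) The numerators in group \(j\) have \(i\ge j\) and so add up to at most \(H_{S_j}.\) This group therefore contributes at most \(1/\alpha_j.\) For necessity take \(\xi_i=M^{-i}\) and \(a_i=\alpha_i\xi_i\) for \(i\le k,\) with \(M\) a large integer. The sum in~(\ref{bud_fail}) is at least \((1-1/M)\sum_i1/\alpha_i.\)~\(\qed\)

\medskip
The proof of Lemma~\ref{lem_bud}\((a)\) rests on a deterministic construction.

\begin{lemma}\label{lem_grid}
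Consider a finite tree with root \(o,\) and a rational number \(p_u\in(0,1]\) for each node \(u\ne o.\) There are finite nonempty sets \(\Omega_t,\) with \(\Omega_u\subset\Omega_t\) and \(\#\Omega_u=p_u\#\Omega_t\) whenever \(u\) is a child of \(t,\) that have the following property.

Let \(e_t\ge h_t\ge0\) be integers. For each child \(u\) of each node \(t,\) let \(f_u:\{0,1\}^{h_t}\to\{0,1\}^{h_u}\) be any map and assume
\begin{equation}\label{fit}
e_u-p_uh_u\le p_u(e_t-h_t).
\end{equation}
Given an array \(z_o:\Omega_o\to\{0,1\}^{h_o},\) define arrays on \(\Omega_o\) recursively by \(z_u=f_u\circ z_t.\) Then \(z_o\) can be encoded as an array \(w:\Omega_o\to\{0,1\}^{e_o}\) so that \(w(x)\) begins with \(z_o(x)\) and, for every \(t,\) the restriction of \(w\) to \(\Omega_t\) determines the whole array \(z_t.\)
\end{lemma}

\emph{Proof of Lemma~\ref{lem_grid}}: We use induction on the height of the tree. For a single node, let \(\Omega_o\) be one point and pad \(z_o\) with zeros.

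Otherwise, for each child \(u\) of the root, let \(\Omega^u_t\subset\Omega^u:=\Omega^u_u\) be the sets obtained for the subtree at \(u.\) Choose an integer \(q\ge1\) such that all \(p_uq\) are integers, and set
\[\Omega_o:=\prod_u\left(\{1,\ldots,q\}\times\Omega^u\right),\]
the product being over the children of the root. Write its points as \(x=((j_u,\omega_u))_u.\) For \(t\) in the subtree at \(u,\) define
\[\Omega_t:=\{x:\ j_u\le p_uq,\ \omega_u\in\Omega^u_t\}.\]
These sets are nested and have the required sizes.

Apply the encoder of the subtree at \(u\) to \(z_u,\) separately on each fibre along which only \(\omega_u\) varies. This gives an array \(y_u:\Omega_o\to\{0,1\}^{e_u}\) in which \(y_u(x)\) begins with \(z_u(x).\) Now take a line along which only \(j_u\) varies. Among its \(q\) words \(y_u(x),\) delete the first \(h_u\) bits of those with \(j_u\le p_uq.\) By~(\ref{fit}), the remaining \(q(e_u-p_uh_u)\) bits fit into \(p_uq\) words of length \(e_o-h_o.\) We place these words, padded with zeros, at the points of the line with \(j_u\le p_uq\) and call them \(b_u(x).\) At the other points we set \(b_u(x)=0.\) Note that \(b_u(x)\) depends only on the values \(z_o(x')\) for which \(x'\) agrees with \(x\) outside the factor \(u.\) The encoding is
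\[w(x):=\Big(z_o(x),\ \bigoplus_ub_u(x)\Big).\]

Suppose we know \(w\) on \(\Omega_t,\) where \(t\) lies in the subtree at \(u.\) Membership of \(\Omega_t\) depends only on the factor \(u.\) Hence for \(x\in\Omega_t\) and any other child \(v,\) all values of \(z_o\) that enter \(b_v(x)\) are known. Cancelling these terms gives \(b_u\) on \(\Omega_t.\) The deleted bits are \(f_u(z_o(x)),\) which are also known on \(\Omega_t.\) We thus obtain \(y_u(x)\) for \emph{every} \(x\) with \(\omega_u\in\Omega^u_t.\) By the induction hypothesis, applied on each fibre, this determines \(z_t.\)~\(\qed\)

\medskip
\emph{Proof of Lemma~\ref{lem_bud}\((a)\)}: Fix \(\epsilon>0\) and choose rationals \(A'_\sigma\) between \((1+\epsilon)A_\sigma\) and \((1+2\epsilon)A_\sigma\) that do not increase under extension. Apply Lemma~\ref{lem_grid} to the tree of selection sequences, with \(p_u=A'_u/A'_t\) for a child \(u\) of \(t.\) The set \(\Omega_o\) does not depend on \(n.\) Put \(\ell=n/\#\Omega_o\) and split the rows into consecutive blocks of length \(\lfloor\ell\rfloor\) or \(\lceil\ell\rceil,\) indexed by \(\Omega_o.\)

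By~(\ref{rates}), the restriction of a block to \(S\) has entropy \(\ell H_S+o(n).\) Its log-likelihood is a sum of independent terms whose variances are bounded in terms of the alphabet size. Fix \(\epsilon'>0.\) By Chebyshev's inequality, with probability tending to one the restrictions of all blocks to \(S\) lie in a fixed typical set of size at most \(2^{\ell(H_S+\epsilon')}.\) Label its elements by distinct words of length \(h_S:=\lceil\ell(H_S+\epsilon')\rceil.\) For a node \(t\) ending in \(S,\) put \(h_t=h_S.\) If its child \(u\) ends in \(S',\) let \(f_u\) send the label of a block to the label of its restriction to \(S',\) and let \(f_u\) be zero where this is undefined.

Set \(e_t=h_t\) at the leaves and \(e_t=\max_u\lceil h_t-h_u+e_u/p_u\rceil\) elsewhere, with \(u\) ranging over the children of \(t.\) Then \(e_t\ge h_t\) and~(\ref{fit}) holds. Moreover
\[\frac{e_t}{A'_t}=\max_u\left(\frac{h_t-h_u}{A'_t}+\frac{e_u}{A'_u}\right)+O(1).\]
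Iterating this and using~(\ref{bud_cond}), we get
\[\frac{e_o}{A'_o}\le\ell\left(\frac1{1+\epsilon}+\frac{\epsilon'}{\min_\sigma A'_\sigma}\right)+O(1)\le\ell\]
for small \(\epsilon'\) and large \(n.\) Store the array \(w\) that encodes the labels of the blocks, and let \(R(\sigma)\) consist of the words indexed by \(\Omega_\sigma.\) Decoding succeeds when all restrictions of all blocks are typical, and
\[\#R(\sigma)=e_o\cdot\#\Omega_o\cdot\frac{A'_\sigma}{A'_o}\le nA'_\sigma.\]
Letting \(\epsilon\to0\) finishes the proof.~\(\qed\)

\medskip
For the lower bounds we need two standard facts. If \(D\) is a set function with \(D(\emptyset)=0\) and \(Q=(Q_c)\) is a nonnegative vector, the Lov\'asz extension of \(D\) is
\[\widehat D(Q):=\int_0^\infty D(\{c:Q_c>t\})\,dt.\]

\begin{lemma}\label{lem_tools}
\((a)\) The extension \(\widehat D\) is positively homogeneous. It is superadditive if \(D\) is supermodular and subadditive if \(D\) is submodular.\\
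\((b)\) Let \(V'\subset U\) be a uniformly random pair of subspaces of \(\mathbb{F}_2^h\) of dimensions \(r\) and \(r+g.\) For every real function \(\phi,\)
\[\mathrm{var}\left(\mathbb{E}[\phi(V')\mid U]\right)\le2^{-g}\,\mathrm{var}(\phi(V')).\]
\end{lemma}
Part \((a)\) is due to Lov\'asz~\cite{lovasz}. Part \((b)\) is the known expansion of the subspace lattice, and we recall the argument. Write \([j]=2^j-1\) and let \(B_r\) be the inclusion matrix whose rows and columns are the subspaces of dimension \(r+1\) and \(r,\) respectively. Counting gives
\[B_r^TB_r-B_{r-1}B_{r-1}^T=([h-r]-[r])I.\]
These matrices and their transposes preserve mean zero vectors. So by induction on \(r,\) the squared norm of \(B_r\) on such vectors is at most \(2[r][h-r-1].\) Dividing by \([r+1][h-r]\) shows that conditioning on a subspace of one more dimension multiplies the variance by at most \(1/2.\) We apply this \(g\) times.

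Given an erasure scheme, a random variable \(Y\) and sets of positions \(A\) and \(E,\) we define the \emph{deficiency}
\begin{equation}\label{defi}
D_Y^E(A):=\#(A\setminus E)-H(W_A\mid Y,W_E).
\end{equation}
We omit \(Y\) when it is constant. As a function of \(A,\) the deficiency is nonnegative, increasing and supermodular. It does not decrease if \(Y\) is replaced by a variable that determines \(Y.\) By the chain rule,
\begin{equation}\label{chain}
D_Y^{E\cup A}(R)=D_Y^E(R)-D_Y^E(A)\quad\text{ for }A\subset R.
\end{equation}
Fano's inequality~\cite{cover} gives \(H(Z_\sigma\mid W_{R(\sigma)})=o(n).\) Hence, uniformly in \(E,\)
\begin{equation}\label{leaf}
D_{Z_\sigma}^E(R(\sigma))\ge I(W_{R(\sigma)};Z_\sigma\mid W_E)\ge H(Z_\sigma\mid W_E)-o(n).
\end{equation}

\emph{Proof of Lemma~\ref{lem_bud}\((b)\)}: Suppose such a scheme exists. Put \(h_i=N\xi_i,\) \(A_i=Na_i\) and \(g=\lfloor\sqrt N\rfloor.\) Let \(\Delta_i=h_i-h_{i+1}-g\) for \(i<k,\) let \(\Delta_k=h_k,\) and define
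\[\lambda_i:=\frac{\Delta_i}{A_i^2},\qquad\mu_i:=\sum_{j=i}^k\frac{\Delta_j}{A_j}.\]
For large \(N,\) each \(\lambda_i\) is of order \(1/N\) and each \(\mu_i\) is of order one. We write \(y\gtrsim y'\) for \(y\ge y'-C2^{-g/2}n-o(n).\) Here \(C\) depends only on the \(\xi_i\) and \(a_i,\) and the \(o(n)\) term is for fixed \(N\) and is uniform over all the sets of positions below.

A \emph{node of depth} \(i\) is a chain \((V_0,\ldots,V_i)\) as in the statement. We assign a weight vector to each node, starting at depth \(k.\) If the node has depth \(i\) and retained set \(R,\) its weight is
\[Q:=\lambda_i\mathbf{1}_R+P,\]
where \(P\) is the average weight of its children, and \(P=0\) at depth \(k.\) Thus \(Q\) is supported on \(R\) and its entries are \(O(1/N).\) If the node ends in \(V,\) we also put
\[x(V,E):=\frac1{\Delta_i}\mathbb{E}_UH(Z_V\mid Z_U,W_E),\]
where \(U\) is a uniformly random subspace of \(V\) of dimension \(h_i-\Delta_i.\) We claim that for every node of depth \(i\) and every \(E,\)
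\begin{equation}\label{claim}
\widehat D_{Z_V}^E(Q)\gtrsim\mu_i^2\,x(V,E).
\end{equation}

This claim implies the lemma. Indeed, at the root with \(E=\emptyset\) we have \(x(V_0,\emptyset)=n,\) while the left side of~(\ref{claim}) is at most
\[\sum_cQ_c\le n\sum_i\lambda_iA_i+o(n)=n\mu_0+o(n).\]
So \(\mu_0\ge\mu_0^2-C2^{-g/2}.\) As \(N\to\infty,\) \(\mu_0\) tends to the sum in~(\ref{bud_fail}), which exceeds one. This is a contradiction.

We prove~(\ref{claim}) by downward induction. For \(i=k\) it follows from~(\ref{leaf}), since \(U=\{0\}\) and \(\lambda_k=\mu_k^2/\Delta_k.\) Now fix a node of depth \(i<k.\) Let \(V'\subset U\) be a uniformly random pair of subspaces of \(V\) of dimensions \(h_{i+1}\) and \(h_{i+1}+g,\) and let \(Q'\) be the weight of the child ending in \(V'.\)

\emph{Step 1: comparing two depths.} For every fixed set \(E',\)
\begin{equation}\label{mono}
\mathbb{E}\,x(V',E')\ge x(V,E').
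\end{equation}
To see this, take a uniformly random ordered basis \(v_1,v_2,\ldots\) of \(V.\) By exchangeability, the numbers \(\mathbb{E}H(Z_{\{v_r\}}\mid Z_{\{v_1,\ldots,v_{r-1}\}},W_{E'})\) are nonincreasing in \(r.\) The right side of~(\ref{mono}) is their average over \(h_i-\Delta_i<r\le h_i.\) The left side is their average over the earlier range \(h_{i+1}-\Delta_{i+1}<r\le h_{i+1}.\)

\emph{Step 2: revealing the heaviest bits.} Number the positions of \(R\setminus E\) as \(1,\ldots,L\) so that \(P_1\ge\cdots\ge P_L,\) and let \(E_j=E\cup\{1,\ldots,j\}.\) Define
\[\delta_c:=1-H(W_c\mid Z_V,W_{E_{c-1}}),\qquad\eta_c(U):=I(W_c;Z_V\mid Z_U,W_{E_{c-1}})\]
and \(\eta_c:=\mathbb{E}\eta_c(U).\) The level sets of \(Q\) outside \(E\) are initial segments, so
\begin{equation}\label{greedy}
\widehat D_{Z_V}^E(Q)=\sum_{c=1}^LQ_c\delta_c.
\end{equation}
Since \(Z_V\) determines \(Z_U,\) we have
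\[\delta_c-\eta_c(U)=1-H(W_c\mid Z_U,W_{E_{c-1}})\in[0,1].\]
Since \(Z_U\) determines \(Z_{V'},\) the chain rule applied to each level set of \(Q'\) gives
\[\widehat D_{Z_{V'}}^{E_j}(Q')\le\sum_{c>j}Q'_c\,(\delta_c-\eta_c(U)).\]
We average this over \((V',U).\) By Lemma~\ref{lem_tools}\((b),\)
\[\mathbb{E}\big|\mathbb{E}[Q'_c\mid U]-P_c\big|=O(2^{-g/2}/N).\]
As \(L=O(Nn),\) replacing \(Q'_c\) by \(P_c\) changes the average by \(O(2^{-g/2}n).\) The induction hypothesis and~(\ref{mono}) therefore give, for every \(0\le j\le L,\)
\begin{equation}\label{tails}
\sum_{c>j}P_c(\delta_c-\eta_c)\gtrsim\mu_{i+1}^2\,x(V,E_j)\ge\kappa\sum_{c>j}\eta_c,\qquad\kappa:=\frac{\mu_{i+1}^2}{\Delta_i}.
\end{equation}
The last inequality holds because \(\sum_{c>j}\eta_c(U)\le H(Z_V\mid Z_U,W_{E_j}).\)

\emph{Step 3: combining the inequalities.} Put
\[\Gamma:=\frac{\mu_i^2}{\Delta_i}=\left(\sqrt{\lambda_i}+\sqrt\kappa\right)^2,\qquad\gamma_c:=\frac{\max(\Gamma-Q_c,0)}{\kappa},\qquad\gamma_0:=0.\]
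The \(\gamma_c\) are nondecreasing in \(c\) and at most \(\mu_i^2/\mu_{i+1}^2=O(1).\) Multiplying~(\ref{tails}) by \(\gamma_{j+1}-\gamma_j\) and summing over \(j<L,\) we get
\[\sum_c\gamma_cP_c(\delta_c-\eta_c)\gtrsim\kappa\sum_c\gamma_c\eta_c.\]
Also \(\gamma_cP_c\le Q_c,\) because \(\kappa Q_c-(\Gamma-Q_c)P_c=(P_c-\sqrt{\lambda_i\kappa})^2\ge0.\) Hence
\[\sum_cQ_c\delta_c=\sum_cQ_c(\delta_c-\eta_c)+\sum_cQ_c\eta_c\gtrsim\sum_c(\kappa\gamma_c+Q_c)\eta_c\ge\Gamma\sum_c\eta_c.\]
Finally, by Fano's inequality,
\[\sum_c\eta_c=\mathbb{E}_UI(W_R;Z_V\mid Z_U,W_E)\ge\Delta_i\,x(V,E)-o(n).\]
Together with~(\ref{greedy}) this proves~(\ref{claim}), and with it the lemma.~\(\qed\)

\subsection*{Data Storage With Undersampling}
The sufficiency part of Theorem~\ref{thm_one} also allows rounds in which the majority class of an imbalanced dataset is thinned, the second operation considered in~\cite{ganesan}. Assume that the rows are i.i.d.\ and that one feature, never discarded, is the class label. Fix an integer \(M.\) For each feature \(j\) and \(1\le r\le M,\) introduce a derived feature \(Z_i(j,r).\) It equals \(Z_i(j)\) if row \(i\) is in the minority class or \((i\bmod M)<r,\) and is blank otherwise.

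The derived rows are independent with periodic distributions, so~(\ref{rates}) holds, and \(H_*\) is unchanged. Keeping the features \(S\) together with a fraction \(r/M\) of the majority class corresponds to the set \(S\times\{1,\ldots,r\}.\) Both dropping features and lowering \(r\) are then selections. So a single stored word supports any interleaving of the two operations, with overhead at most \(1+\ln(1/\theta)\) as long as the reduced table, blanks included, has entropy rate at least \(\theta H_*.\)

\setcounter{equation}{0}
\section{Number of Features and Order of Selection}\label{sec_num}
The parity source has exponentially many features, so it does not tell us how the overhead depends on \(m.\) Let \(\beta(m)\) be the infimum of all \(\alpha\) such that every source with \(m\) features has an erasure scheme with \(\rho(\sigma)\le\alpha H_\sigma\) for all \(\sigma.\)

In our construction, the bits retained for a set of features depend on how that set was reached. We say that a scheme is \emph{order-free} if \(R(\sigma)\) depends only on the last set \(S\) of \(\sigma,\) and in this case we write \(R(S)\) and \(\rho(S).\)

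\begin{theorem}\label{thm_two}
We have:\\
\((a)\) For every \(m\ge2,\)
\[\frac{\ln m}{110}\le\beta(m)\le3+6\ln m.\]
The lower bound holds already for i.i.d.\ rows with binary features.\\
\((b)\) Let \(N\ge32.\) For every order-free erasure scheme for the parity source of order \(N\) with \(\rho(S_0)\le N^2,\) there is a set \(S\) with
\[H_S\le4\log N+2\quad\text{ and }\quad\rho(S)\ge N-2.\]
\end{theorem}
Thus logarithmic overhead is necessary in the worst case and always sufficient, however unequal the entropies of the features are. In part \((b),\) the order-free scheme must retain nearly the entropy \(N\) of the whole table. For the same source, Theorem~\ref{thm_one}\((b)\) with \(\theta=1/N\) has initial rate at most \(N(1+\ln N)\) and retains rate \(O(\log^2N)\) for every such \(S.\)

\medskip
\emph{Proof of Theorem~\ref{thm_two}\((a)\)}: For the upper bound, we store the features of entropy rate zero in \(o(n)\) bits and never erase them. For each integer \(j,\) let \(C_j\) be the class of features whose individual entropy rate lies in \((m^j,m^{j+1}].\) Every nonempty subset of \(C_j\) has entropy rate at least \(m^{-2}H_{C_j}.\) We encode each class separately by Theorem~\ref{thm_one}\((b)\) with \(\theta=m^{-2}.\) A selection sequence induces one on each class, and we erase a class entirely once it becomes empty. If the current set is \(S,\) the retained rate is at most
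\[(1+2\ln m)\sum_jH_{S\cap C_j}.\]
Let \(J\) be the largest index for which \(S\) meets \(C_J.\) The terms \(j=J\) and \(j=J-1\) are each at most \(H_S.\) The remaining terms add up to at most \(m\cdot m^{J-1}<H_S.\) This gives the upper bound.

For the lower bound let \(d=\lfloor\log_3m\rfloor\) and consider the complete ternary tree of height \(d.\) For each row, put an independent uniform vector of \(2^d\) bits at the root. If a node carries a vector with halves \(X'\) and \(X'',\) its children carry \(X',\) \(X''\) and \(X'+X''.\) The features are the \(3^d\) bits at the leaves. If \(m>3^d,\) we add constant features, which are dropped in the first round. The leaves below a node of height \(j\) determine its vector and have entropy rate \(2^j.\) Each path from the root is a selection sequence. The only structure we use is that a node determines its children and that \emph{any two children determine their parent}.

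Suppose an erasure scheme has \(\rho(\sigma)\le\alpha H_\sigma\) for all \(\sigma.\) For a node of height \(j,\) let \(Y\) be its data on all \(n\) rows and \(R\) its retained set. Define its weight by \(Q=2^{-j}\mathbf{1}_R+P,\) where \(P\) is the average weight of its children and \(P=0\) at the leaves. In the notation~(\ref{defi}), put
\[F_Y^E:=D_Y^E+D^E,\qquad K_j:=(1+j/7)^2.\]
The function \(F_Y^E\) has all the properties listed for \(D_Y^E,\) including~(\ref{chain}). We claim that, uniformly over nodes of height \(j\) and sets \(E,\)
\begin{equation}\label{claim2}
\widehat F_Y^E(Q)\ge K_j2^{-j}H(Y\mid W_E)-o(n).
\end{equation}
At the root with \(E=\emptyset,\) the left side is at most \(2\sum_cQ_c\le2(d+1)\alpha n+o(n).\) So the claim gives
\[\alpha\ge\frac{K_d}{2(d+1)}\ge\frac{d+1}{98}\ge\frac{\ln m}{110}.\]

For \(j=0,\) the claim follows from~(\ref{leaf}). Let \(j\ge1\) and let the children have data \(Y_1,Y_2,Y_3\) and weights \(Q^1,Q^2,Q^3.\) All entropies below are conditional on \(W_E,\) and inside them we abbreviate \(W_A\) to \(A.\) Put \(s=H(Y)\) and \(s_v=H(Y_v).\) Since any two children determine \(Y,\) we have \(\sum_vs_v\ge3s/2.\)

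\emph{Step 1: an inequality for three sets.} Let \(A_1,A_2,A_3\) be sets of positions, and let \(B_l\) be the set of positions that lie in at least \(l\) of them. Put \(r_v=H(Y_v\mid A_v).\) We show that
\begin{equation}\label{three}
G:=\sum_{l=1}^3F_Y^E(B_l)-\sum_{v=1}^3F_{Y_v}^E(A_v)\ge\max\Big(0,\ 2s-\sum_vs_v-\sum_vr_v\Big).
\end{equation}
Supermodularity gives \(\sum_lF_Y^E(B_l)\ge\sum_vF_Y^E(A_v),\) and so \(G\ge0.\) For the other bound, the cardinalities cancel and
\begin{equation}\label{gform}
G=\sum_v\big(2H(A_v,Y_v)-s_v-r_v\big)-\sum_l\big(H(B_l)+H(B_l\mid Y)\big).
\end{equation}
For each pair \(u<v,\) submodularity of entropy gives
\[H(A_u,Y_u)+H(A_v,Y_v)\ge s+H(A_u\cup A_v\mid Y)+H(A_u\cap A_v).\]
The indicators of the three unions add up to \(2\cdot\mathbf{1}_{B_1}+\mathbf{1}_{B_2},\) and those of the three intersections add up to \(\mathbf{1}_{B_2}+2\cdot\mathbf{1}_{B_3}.\) Summing over the pairs and using Lemma~\ref{lem_tools}\((a),\) we obtain
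\begin{align*}
2\sum_vH(A_v,Y_v)&\ge3s+2H(B_1\mid Y)+H(B_2\mid Y)+H(B_2)+2H(B_3)\\
&\ge2s+\sum_l\big(H(B_l)+H(B_l\mid Y)\big).
\end{align*}
The second line uses \(s+H(B_1\mid Y)\ge H(B_1)\) and \(H(B_3)\ge H(B_3\mid Y).\) Substituting in~(\ref{gform}) proves~(\ref{three}).

\emph{Step 2: the heavy bits of a child.} For \(t>0,\) take \(A_v=A_v(t):=\{c:Q^v_c>t\},\) and write \(r_v(t)\) and \(G(t)\) for the corresponding quantities. Put \(\kappa=K_{j-1}2^{1-j}.\) Apply the induction hypothesis to child \(v\) with \(E'=E\cup A_v(t).\) The level sets of \(Q^v\) above \(t\) lie in \(E',\) and the others lie in \(R.\) Using~(\ref{chain}), we therefore get
\begin{equation}\label{resid}
\kappa\,r_v(t)-o(n)\le\widehat F_{Y_v}^{E'}(Q^v)\le t\,F_{Y_v}^{E'}(R)\le t\,F_Y^E(R).
\end{equation}

\emph{Step 3: integration.} We have \(3P=\int_0^\infty\sum_v\mathbf{1}_{A_v(t)}\,dt,\) where the integrand takes finitely many values. Superadditivity gives
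\[3\widehat F_Y^E(P)\ge\sum_v\widehat F_{Y_v}^E(Q^v)+\int_0^\infty G(t)\,dt.\]
Let \(\tau=2^{1-j}\sqrt{K_{j-1}},\) so that \(\tau\le\kappa\) and \(\tau^2/(2\kappa)=2^{-j}.\) We use \(G(t)\ge0\) for \(t>\tau,\) and~(\ref{three}) and~(\ref{resid}) for \(t\le\tau.\) With the induction hypothesis, this yields
\begin{align*}
3\widehat F_Y^E(P)&\ge\kappa\sum_vs_v+\tau\Big(2s-\sum_vs_v\Big)-\frac{3\tau^2}{2\kappa}F_Y^E(R)-o(n)\\
&\ge\frac{3\kappa+\tau}{2}\,s-3\cdot2^{-j}F_Y^E(R)-o(n).
\end{align*}
Consequently
\[\widehat F_Y^E(Q)\ge\widehat F_Y^E(P)+2^{-j}F_Y^E(R)\ge\Big(K_{j-1}+\tfrac13\sqrt{K_{j-1}}\Big)2^{-j}s-o(n).\]
Since \(K+\sqrt K/3\ge(\sqrt K+1/7)^2\) for \(K\ge1,\) we obtain~(\ref{claim2}). This finishes part \((a).\)~\(\qed\)

\medskip
\emph{Proof of Theorem~\ref{thm_two}\((b)\)}: In an order-free scheme, \(S'\subset S\) implies \(R(S')\subset R(S).\) Let \(v\) be a uniformly random nonzero vector, let \(p_c=\mathbb{P}(c\in R(\{v\}))\) and let \(A=\{c:p_c\ge N^{-3}\}.\) There are at most \(N^2n+o(n)\) positions, so Fano's inequality gives
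\[\mathbb{E}H(Z_{\{v\}}\mid W_A)\le\mathbb{E}\#(R(\{v\})\setminus A)+o(n)\le\frac nN+o(n).\]
Summing over a uniformly random basis, we get \(H(Z_{S_0}\mid W_A)\le n+o(n).\) Hence \(\#A\ge(N-1)n-o(n).\)

Put \(g=\lceil4\log N\rceil\) and let \(U\) be a uniformly random subspace of dimension \(g+1\le N.\) If \(c\notin R(U),\) then \(c\notin R(\{v\})\) for every nonzero \(v\in U.\) By Lemma~\ref{lem_tools}\((b)\) with \(r=1\) and Chebyshev's inequality, for \(c\in A\) this has probability at most \(2^{-g}/p_c\le1/N.\) Therefore
\[\mathbb{E}\#R(U)\ge\Big(1-\frac1N\Big)\#A\ge(N-2)n-o(n).\]
There are finitely many choices for \(U,\) so one of them has \(\rho(U)\ge N-2.\) Its entropy rate is \(g+1\le4\log N+2.\)~\(\qed\)

\setcounter{equation}{0}
\section{Conclusion}\label{sec_conc}
We have characterized the storage guarantees that hold for all sources with independent rows, when features are discarded repeatedly and the store may only be erased at data-independent positions. The criterion is \(\int_0^1dx/a(x)\le1.\) The worst-case overhead for \(m\) features is of order \(\log m,\) and the erasures must in general depend on the order of selection.

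Several questions remain. The number of blocks in Lemma~\ref{lem_grid} can be exponential in the number of selection sequences, and it would be valuable to know what can be achieved with polynomially many rows. Our lower bounds concern the worst source, and we have not determined the optimal rates for a given source or the leading constant in \(\beta(m).\) We have also not treated undersampling in which an arbitrary set of rows is specified after encoding.

\end{document}
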